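\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Periodic Order in Optimal Designs]{Periodic Order in D-Optimal Designs for Polynomial Regression on the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
D-optimal designs for polynomial regression of total degree $n$ on the square are known to converge weakly to the product Chebyshev measure. We determine a periodic structure that they have at the scale $1/n$. For large $n$, in angular coordinates and outside a set of vanishing measure, every D-optimal design concentrates near a doubly periodic set over a distance of $n^c$ periods, for some absolute $c>0$. The periods are those of the Padua points. Every local limit at such points is either a crystal with one or two atoms per cell, or is carried by a periodic family of curves. We do not determine which alternative occurs. We also compute the optimal log-determinant up to an error $O(\log^2n)$.
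\end{abstract}

\keywords{optimal design, polynomial regression, long-range order, Bergman function, Padua points}

\maketitle

\section{Introduction}
\subsection{Optimal designs and their supports}
Let $K=[-1,1]^2$, and let $\mathcal P_n$ be the space of polynomials of total degree at most $n$ in two variables. Its dimension is $N=(n+1)(n+2)/2$. A \emph{design} is a probability measure $\mu$ on $K$. Its \emph{information matrix} $G(\mu)$ is the Gram matrix of a fixed basis of $\mathcal P_n$ in $L^2_\mu$, and $\mu$ is \emph{D-optimal} if it maximizes $\det G$. The \emph{Bergman function} $B(\cdot;\mu)$ is the sum of the squares of an $L^2_\mu$-orthonormal basis.

All D-optimal designs have the same moments up to degree $2n$, hence the same Bergman function. By the Kiefer--Wolfowitz Theorem \cite{KW}, the polynomial $P:=N-B(\cdot;\mu)$ satisfies
\begin{equation}\label{KW}
P\ge0\ \text{ on }K,\qquad P=0\ \text{ on }\supp\mu .
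\end{equation}

On an interval these conditions can be solved in every degree. On the square, solutions have been found only degree by degree. For $n=2$ the support is a $3\times3$ grid \cite{Ki}, and for $n=3$ it has $16$ points \cite{FKW}. Piazzon \cite[Experiment 1]{Pi} computed the design of degree $4$ on a fine Chebyshev--Lobatto grid by a gradient flow. He obtained $25$ points, although general principles allow any number from $15$ to $45$. These examples suggest that the optimum is arranged in a regular pattern.

The asymptotic results that we know do not detect such a pattern. Bloom, Bos, Levenberg and Waldron \cite{BBLW} proved that optimal designs converge weakly to the equilibrium measure, which here is the product Chebyshev measure $\sigma$. See \cite{HL} for a further link between the two. Lim and Studden \cite{LS} found the best design among product measures, and checked numerically that it is very efficient. Huang \cite{Hu} relates the local structure of polynomial spaces to tilings, and derives obstructions to cubature rules with asymptotically few nodes. His results concern the number of nodes, which is unconstrained in our problem.

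\subsection{Our contribution}
We prove that optimality forces periodic order at the scale $1/n$ (Theorem \ref{thm:order}) and we classify the possible local limits (Theorem \ref{thm:limits}). The period lattice is the one underlying the Padua points \cite{Pad}. This property fails for nearly optimal designs. Indeed, by Theorem \ref{thm:value} the measure $\sigma$ has D-efficiency $1-O(1/n)$, and its local limits are Lebesgue measure.

The examples above suggest that the local limit is always a square lattice. This is one of the cases in Theorem \ref{thm:limits}, but we have not excluded the others. All our results concern the square in dimension two.

The proof has three steps. In Section \ref{sec:prod} we compare $\mu$ with the product design of \cite{LS}. We then linearize $P$ by means of the Hessian of the log-determinant, which is the squared reproducing kernel, as in \cite[Prop.~1]{Pi}.

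In Section \ref{sec:trans} we show that lattice translates of $P$ almost vanish on $\supp\mu$. The argument resembles Nirenberg's method of translations \cite{Ni}, but an ordinary cutoff cannot be used. A cutoff raises the degree, and the moments of $\mu$ beyond degree $2n$ are unknown. We combine five families of translations, with non-negative weights chosen so that the excess degree cancels.

In Section \ref{sec:proofs} we use Jensen's formula to show that $P$ is rarely small, and we deduce the main theorems.

\section{The local structure of optimal designs}
We use the angular coordinates $x_i=\cos\vartheta_i$, with $\vartheta\in[0,\pi]^2$. For $z\in[0,\pi]^2$, let $\mu_z$ be $n^2$ times the image of $\mu$ under $\vartheta\mapsto y=\frac n\pi(\vartheta-z)$. With this scaling, $\sigma$ becomes Lebesgue measure on a large square. Set
\begin{align*}
\Gamma&:=\{\gamma\in\Z^2:\gamma_1+\gamma_2\text{ is even}\},\\
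\mathcal K&:=\{0,\ (\pm1,0),\ (0,\pm1),\ (\pm\tfrac12,\pm\tfrac12)\}.
\end{align*}
Let $\mathcal Q$ be the set of non-negative functions $Q(y)=\sum_{k\in\mathcal K}\hat Q(k)e^{2\pi ik\cdot y}$ with $\hat Q(0)=1$. These functions are $\Gamma$-periodic. Fix a Schwartz function $W\ge0$ with $\int W=1$ and with spectrum in $\{|k|_1\le1\}$, and put $W_L:=L^{-2}W(\cdot/L)$.

\begin{theorem}[Periodic order]\label{thm:order}
There is an absolute constant $c>0$ with the following property. Let $n$ be large and let $\mu=\mu^n$ be any D-optimal design for $\mathcal P_n$ on $K$. There is a set $\Omega_n\subset[0,\pi]^2$, of Lebesgue measure $O(\log\log n/\log n)$, such that for all $z\notin\Omega_n$:
\begin{enumerate}[i)]
\item there is $Q_z\in\mathcal Q$ with $\int_{|y|\le n^c}Q_z\,d\mu_z\le n^{-c}$;
\item for $L=n^{c/2}$, the amplitudes $A_z(k):=\int W_L(y)e^{-2\pi ik\cdot y}d\mu_z(y)$ satisfy, uniformly in $z$,
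\[
A_z(0)=1+o(1),\qquad \sum_{k\in\mathcal K\setminus\{0\}}|A_z(k)|^2\ge\frac13-o(1).
\]
\end{enumerate}
\end{theorem}

In the language of diffraction, ii) says that the design has Bragg peaks of height comparable to the central one, on windows containing a power of $n$ cells.

\begin{theorem}[Local limits]\label{thm:limits}
The sets $\Omega_n$ can be chosen so that, whenever $z_n\notin\Omega_n$, the sequence $\mu^n_{z_n}$ is vaguely precompact and each limit point $\nu$ satisfies one of the following.
\begin{enumerate}[a)]
\item $\nu=2\sum_{\gamma\in\Gamma}\big(\kappa\,\delta_{b+\gamma}+(1-\kappa)\,\delta_{b'+\gamma}\big)$ for some $b,b'\in\R^2$ and $\kappa\in[0,1]$.
\item $\nu$ is carried by the zero set of some $Q\in\mathcal Q$, and modulo $\Gamma$ this set consists of one or two closed analytic curves.
\end{enumerate}
\end{theorem}

\begin{theorem}[The optimal value]\label{thm:value}
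In a $\sigma$-orthonormal basis of $\mathcal P_n$,
\[
\max_\mu\log\det G(\mu)=n+O(\log^2n).
\]
The product design $\mu_0$ defined below has D-efficiency $1-O(n^{-2}\log^2n)$.
\end{theorem}

Here the D-efficiency of a design is the $N$-th root of the ratio of its determinant to the maximal one. The proofs need some preparation.

\section{Comparison with a product design}\label{sec:prod}
\subsection{Notation}
Put $\ell:=\log n$. We write $\lesssim$ for an inequality up to a constant factor, and $\prec$ for an inequality up to a factor $C\ell^C$.

Averaging an optimal design over the sign changes of $x_1,x_2$ gives an optimal design. Until Section \ref{sec:proofs} we assume that $\mu$ has this symmetry. In the doubled angles $\theta=2\vartheta$ it becomes a measure on $\T^2=(\R/2\pi\Z)^2$ which is even in each variable. We take representatives $\theta_i\in[-\pi,\pi]$. The edges of $K$ become the lines $\theta_i=0$, and $\sigma$ becomes Haar measure. Norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to $\sigma$.

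The polynomial $P$ is even in each variable, and has spectrum in
\[
\Diamond:=\{(s,t)\in\Z^2:|s|+|t|\le n\}.
\]
The Fourier projection on $\Diamond$ is $\Pi=\Pi_+\Pi_-$, where $\Pi_\pm$ projects on $|s\pm t|\le n$. The operator $\Pi_\pm$ is the convolution with a Dirichlet kernel along the direction $(1,\pm1)$, so its norm on $L^1$ and on $L^\infty$ is $O(\ell)$. Define the Fourier multipliers
\[
d_\pm:=(n+\tfrac12-|s\pm t|)_+^{1/2},\qquad D:=\tfrac12d_+^2d_-^2 .
\]
On $\Diamond$ we have $D\asymp ab$, where
\[
a:=n+1-|s|-|t|\ \le\ b:=n+1-\big||s|-|t|\big| .
\]

We call a measure $\nu$ \emph{regular} if $|\nu|$ gives mass $O(n^{-2})$ to every square of side $1/n$. By the Marcinkiewicz inequality \cite[Ch.~X]{Zy}, a regular measure satisfies
\begin{equation}\label{MZ}
\int|u|\,d|\nu|\lesssim\|u\|_1\quad\text{for trigonometric polynomials $u$ of degree }O(n).
\end{equation}

Every optimal design is regular. Indeed, let $u$ be its reproducing kernel at a support point, divided by $N$. By \eqref{KW}, $|u|\le1$ on $K$, with equality at that point, and $\int u^2d\mu=1/N$. By Bernstein's inequality, $u\ge\frac12$ on an angular neighbourhood of radius $\asymp1/n$. This neighbourhood therefore has mass at most $4/N$.

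\subsection{The product design}
In one variable, let $x=\cos(\theta/2)$, $M:=n+1$, and
\[
\zeta:=\frac{\cot(\theta/2)}M,\qquad q_j:=\cos\frac{j\theta}2-\zeta\sin\frac{j\theta}2 .
\]
Each $q_j$ is a polynomial of degree $j$ in $x$. Put $p_0:=1$ and $p_j:=\sqrt{2M/n}\,q_j$ for $j\ge1$.

\begin{proposition}\label{prop:prod}
There is a symmetric probability measure $\lambda$ on $[-1,1]$, supported at the zeros of $q_M$, for which $p_0,\dots,p_n$ are orthonormal. Moreover
\begin{gather}
\hat\lambda(s)=\tfrac1n\left(1+\tfrac2n\right)^{|s|-1},\qquad1\le|s|\le n,\label{mom}\\
\Psi:=\sum_{j=0}^n(M-j)(1-p_j^2)=\frac M{2n}\,\frac{q_M^2}{\sin^2(\theta/2)} .\label{Psi}
\end{gather}
\end{proposition}
\begin{proof}
We have $q_0=1$, $q_1=nx/M$ and $2xq_j=q_{j+1}+q_{j-1}$. So the $p_j$ are the orthonormal polynomials of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{M/2n},\frac12,\frac12,\dots$. Let $\lambda$ be its $M$-point Gauss rule.

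Since $q_j(1)=1-j/M$, the $M\times M$ truncation has a positive eigenvector with eigenvalue $1$. Hence the nodes lie in $[-1,1]$. The rule is exact up to degree $2n+1$, so $\int q_{2s}d\lambda=0$ for $1\le s\le n$. This reads $n\hat\lambda(s)=1+2\sum_{l=1}^{s-1}\hat\lambda(l)$, which gives \eqref{mom}.

Finally,
\[
q_{j+1}^2-2q_j^2+q_{j-1}^2=-4\sin^2\tfrac\theta2\,\big(q_j^2-\tfrac12(1+\zeta^2)\big).
\]
Multiplying by $M-j$ and summing over $1\le j\le n$ gives
\[
\sum_{j=1}^n(M-j)q_j^2=\frac{n^2}4-\frac{q_M^2}{4\sin^2(\theta/2)},
\]
and \eqref{Psi} follows.
\end{proof}

Let $\mu_0:=\lambda\otimes\lambda$. This is the optimal product design of \cite{LS}, although we do not use that fact. Let $v$ be the vector of its orthonormal polynomials $p_j(x_1)p_k(x_2)$, $j+k\le n$.

By \eqref{mom}, $\mu_0$ has the same Fourier coefficients on $[-n,n]^2$ as the function
\begin{equation}\label{m0}
m_0:=(1+\eta(\theta_1))(1+\eta(\theta_2)),\qquad\eta(\theta):=\sum_{1\le|s|\le n}\hat\lambda(s)e^{is\theta}.
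\end{equation}
Summation by parts gives $|\eta(\theta)|\lesssim(1+n|\theta|)^{-1}$. Testing with Fej\'er kernels shows that $\mu_0$ is regular.

The Chebyshev coefficients of $q_j$ differ from those of $T_j$ by $O(1/n)$ for $j\le n$. Together with \eqref{MZ}, this gives
\begin{equation}\label{equiv}
\int u^2d\mu\lesssim\int u^2d\sigma\asymp\int u^2d\mu_0,\qquad u\in\mathcal P_n .
\end{equation}

We also need a product formula. Let $s,s'\in\Z$, and let $S$ and $S'$ be the larger and the smaller of $|s|,|s'|$, with $S\le n$. Then
\begin{gather}
e_{ss'}:=q_{|s+s'|}\,q_{|s-s'|}=\tfrac12(\cos s\theta+\cos s'\theta+r_{ss'}),\label{ess}\\
r_{ss'}:=-2\zeta\sin S\theta+\zeta^2(\cos S'\theta-\cos S\theta).\notag
\end{gather}
Clearly $|r_{ss'}|\lesssim(1+n|\theta|)^{-1}$, so $\|r_{ss'}\|_1\lesssim\ell/n$. For $S\ge1$ we have
\begin{align*}
\cot\tfrac\theta2\,\sin S\theta&=\sum_{|l|<S}e^{il\theta}+\cos S\theta,\\
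\cot^2\tfrac\theta2\,(1-\cos S\theta)&=2\sum_{|l|<S}(S-|l|)e^{il\theta}-1+\cos S\theta .
\end{align*}
These identities give the following property.
\begin{enumerate}
\item[(R)] The coefficient $\hat r_{ss'}(l)$ is $O(1/n)$ and vanishes for $|l|>S$. In each of $l,s,s'$ it is piecewise affine, with boundedly many pieces. A unit change in one of these variables changes it by $O(n^{-2})$, unless $||l|-S|\le1$.
\end{enumerate}

\subsection{The energy estimate}
Let $A:=\int vv^td\mu$ and $X:=A-I$. Then $B(\cdot;\mu)=v^tA^{-1}v$. With $u_j:=p_j^2-1$,
\begin{equation}\label{B0}
|v|^2=N-\Psi(\theta_1)-\Psi(\theta_2)+Z,\qquad Z:=\sum_{\substack{j,k\ge1\\j+k\le n}}u_j(\theta_1)u_k(\theta_2).
\end{equation}

\begin{proposition}[Energy estimate]\label{prop:energy}
We have $\|Z\|_1\lesssim\ell^2$ and
\[
\|X\|_{HS}^2+\tr(X^2A^{-1})+\int P\,d\mu_0\lesssim\ell^2 .
\]
\end{proposition}
\begin{proof}
By \eqref{ess}, $u_j=\frac Mn(\cos j\theta+\frac1M+r_{j0})$, and the last two terms have $L^1$ norm $O(\ell/n)$. The sum of the products of cosines is, up to terms on the axes, a multiple of the kernel of $\Pi$. Hence
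\[
\|Z\|_1\lesssim\ell^2+n\cdot\tfrac\ell n\cdot\ell+n^2\left(\tfrac\ell n\right)^2\lesssim\ell^2 .
\]
By \eqref{B0}, \eqref{MZ} and $\Psi\ge0$,
\begin{equation}\label{trA}
\tr A-N\le\int Z\,d\mu\lesssim\ell^2 .
\end{equation}
Also $\tr A^{-1}-N=-\int P\,d\mu_0$. Add these two relations and use $A+A^{-1}-2I=X^2A^{-1}$. Since $\|A\|\lesssim1$ by \eqref{equiv}, the bound on $\|X\|_{HS}$ follows too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
For $j\ge1$, the leading coefficient of $p_j$ is $\sqrt{n/M}$ times that of $\sqrt2\,T_j$. Hence
\[
\log\det G(\mu_0)=nM\log(1+1/n)=n+O(1).
\]
Moreover $0\le\log\det A\le\tr A-N\lesssim\ell^2$ by \eqref{trA}.
\end{proof}

Define
\[
m:=\Pi(\mu-\mu_0),\qquad f:=D^{1/2}m .
\]
Let $\mathcal A$ be the set of $(s,s',t,t')\in\Z^4$ for which $(s+s',t+t')$ and $(s-s',t-t')$ both lie in $\Diamond$. It is invariant under $s\leftrightarrow s'$ and under $(s,s')\mapsto(-s,-s')$, and likewise in $(t,t')$. For fixed $(s',t')$ it is described by
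\begin{equation}\label{rect}
|s\pm t|\le n-|s'\pm t'| .
\end{equation}

\begin{proposition}\label{prop:moments}
We have $\|f\|_2\prec1$. Consequently $\sum|\hat m(s,t)|\prec1$.
\end{proposition}
\begin{proof}
Put
\[
\Sigma(s,s';t,t'):=\hat m(s,t)+\hat m(s',t)+\hat m(s,t')+\hat m(s',t').
\]
For quadruples in $\mathcal A$ these are, up to constants, entries of $G(\mu)-G(\mu_0)$ in the Chebyshev basis. So $\sum_{\mathcal A}\Sigma^2\lesssim\ell^2$, by \eqref{equiv} and Proposition \ref{prop:energy}. Up to order and signs, $\mathcal A$ contains every non-negative quadruple with
\begin{equation}\label{good}
\max(s,s')+\max(t,t')+|\min(s,s')-\min(t,t')|\le n .
\end{equation}

Fix $s,t\ge0$ with $d:=n-s-t\ge0$. Put $e:=\min(s,t)$ and $h:=\lfloor d/4\rfloor$. Choose $o$ uniformly in $\{0,\dots,e\}$. Then choose $s_1,s_2,t_1,t_2$ independently and uniformly in $\{o,\dots,o+h\}$.

For any sequence $g$,
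\[
2g_s=(g_s+g_{s_1})+(g_s+g_{s_2})-(g_{s_1}+g_{s_2}).
\]
Using this in both variables expresses $4\hat m(s,t)$ as a signed sum of nine values of $\Sigma$. All nine quadruples satisfy \eqref{good}.

We square, average, multiply by $D(s,t)\asymp(d+1)(d+e+1)$ and sum over $(s,t)$. If $i\ge1$ of the auxiliary variables are prescribed, the probability of those values times $D(s,t)$ is $O((d+1)^{2-i})$. So each $\Sigma(s,s_i;t,t_j)^2$ receives total weight $O(1)$. Each term with three auxiliary variables receives total weight $O(\ell)$.

It remains to treat $\Sigma(s_1,s_2;t_1,t_2)$. If we sum only over $|s-t|\le d$, it receives weight $\sum(d+1)^{-2}\lesssim\ell$. Hence
\begin{equation}\label{diag}
\sum_{|s-t|\le n-s-t}D\,\hat m^2\lesssim\ell^3 .
\end{equation}
For the other $(s,t)$, bound its square by $4\sum_{i,j}\hat m(s_i,t_j)^2$. Let $d_1:=n-s_i-t_j$. Then $d_1\ge d/2$, so $|s_i-t_j|\le h\le d_1$. Since $s,t\ge s_i-h$ and $s+t\le n$, the pair $(s_i,t_j)$ arises from $O((d_1+1)^2)=O(D(s_i,t_j))$ pairs $(s,t)$. Each gives it weight $O(1)$, so \eqref{diag} bounds this contribution.

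The last assertion follows from Cauchy--Schwarz, because $\sum_\Diamond1/D\lesssim\ell^2$.
\end{proof}

\subsection{The Hessian and the polynomial $P$}
The next result linearizes $P$. The operator $\cE_i$ describes the effect of the edge $\theta_i=0$.

\begin{proposition}[Structure of $P$]\label{prop:structure}
We can write
\begin{equation}\label{struct}
P=\Psi(\theta_1)+\Psi(\theta_2)+p,\qquad p=D^{1/2}(I+\cE_1+\cE_2)f+p_*,
\end{equation}
where $\|p_*\|_1\prec1$. The operator $\cE_1$ is self-adjoint on $L^2$, commutes with translations in $\theta_2$, and satisfies $\cE_1\ge-I$ and $\|\cE_1\|\prec1$. If $\tau$ is the translation by $2\pi\gamma/n$, with $\gamma\in\Gamma$, then
\begin{equation}\label{local}
\|\theta_1(\tau-1)\cE_1\|+\big\|[e^{i\theta_2},(\tau-1)\cE_1]\big\|\prec|\gamma|\,n^{-1/2}.
\end{equation}
The same holds for $\cE_2$, with the variables exchanged.
\end{proposition}
\begin{proof}
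\emph{Step 1: linearization.} Since $A^{-1}=I-X+X^2A^{-1}$, equation \eqref{B0} gives
\[
p=v^tXv-Z-v^tX^2A^{-1}v .
\]
By \eqref{equiv}, $\|v^tYv\|_1$ is at most a constant times the trace norm of $Y$. So the last two terms can be put in $p_*$.

In $v^tXv$, replace the normalizing factor $2M/n$ by $2$. This changes each entry of $X$ by a relative amount $O(1/n)$, hence changes $X$ by a matrix of trace norm $O(\|X\|_{HS})$. This error also goes into $p_*$.

Write $[u]$ for the operator $\langle\cdot,u\rangle u$. Entries of $X$ between polynomials of different parities vanish, so what remains is $\mathcal Hm$, where
\[
\mathcal H:=\sum_{\mathcal A}[e_{ss'}]\otimes[e_{tt'}].
\]
Using \eqref{ess}, split
\[
[e_{ss'}]=\tfrac14[\cos s\theta]+\tfrac14[\cos s'\theta]+O_{ss'},
\]
and call the first two terms the diagonal part. On even functions, the product of the two diagonal parts sums to the multiplier $\frac14\#\{(s',t'):(s,s',t,t')\in\mathcal A\}$. By \eqref{rect} this equals $D+\frac18$ on $\Diamond$. Therefore
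\[
\mathcal H=D+E_1+E_2+F-\tfrac18,\qquad F:=\sum_{\mathcal A}O_{ss'}\otimes O_{tt'} .
\]
Here $E_1$ acts at each frequency $t$ of $\theta_2$ by the block
\begin{gather*}
E^t:=\tfrac18+\tfrac12\sum_{s,s'}n_t(s,s')\,O_{ss'},\\
n_t(s,s'):=\#\{t':(s,s',t,t')\in\mathcal A\},
\end{gather*}
and $E_2$ is defined symmetrically. The term $m/8$ goes into $p_*$.

We let $E_1$ vanish on functions that are odd in $\theta_1$ and on frequencies outside $\Diamond$. On even functions the blocks of $D+E_1$ are $\frac12\sum n_t[e_{ss'}]\ge0$. Hence $\cE_1:=D^{-1/2}E_1D^{-1/2}$, extended by zero outside $\Diamond$, satisfies $\cE_1\ge-I$.

\emph{Step 2: $\|Fm\|_1\prec1$.} By Proposition \ref{prop:moments}, it suffices to treat the input $\cos l\theta_1\cos k\theta_2$. We have
\[
O_{ss'}\cos l\theta=\beta(s,s')\cos s\theta+\beta(s',s)\cos s'\theta+\beta'(s,s')\,r_{ss'},
\]
where $\beta(s,s'):=\frac14\langle\cos s'\theta+r_{ss'},\cos l\theta\rangle$ and $\beta':=\frac12\langle e_{ss'},\cos l\theta\rangle$. The first two terms contribute equally.

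By (R), the supremum and the variation of $\beta(\cdot,s')$ are $O(1_{|s'|=|l|}+1/n)$. So $\sum_s\beta(s,s')e^{is\theta}$, summed over any interval, has $L^1$ norm $O(\ell(1_{|s'|=|l|}+1/n))$. These bounds add up over $s'$ to $O(\ell)$. Likewise $\sum_{s,s'}|\beta'|\,\|r_{ss'}\|_1\lesssim\ell$.

For the product of two cosine terms, fix $(s',t')$. The restriction \eqref{rect} is a product of two Dirichlet projections and costs a factor $\ell^2$. For a cosine term times an $r$ term, fix the other three indices, so that the remaining one runs over an interval. Two $r$ terms are estimated by the triangle inequality. Thus the output has $L^1$ norm $O(\ell^4)$.

\emph{Step 3: the kernel of $E^t$.} Let $E^t(l,l')$ be its Fourier matrix. Write $a,b,D$ for the values at $(l,t)$, and $a',b',D'$ for those at $(l',t)$. We claim that:
\begin{enumerate}[(1)]
\item $|E^t(l,l')|\lesssim\min(a,a')$;
\item differences in $t$ are $O(1)$;
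\item differences in $l$ are $O(1)$ unless $||l|-|l'||\le2$;
\item the total variation in $l$ is $O(a')$.
\end{enumerate}

The number $n_t(s,s')$ counts the integers in an intersection of two intervals. It is Lipschitz and piecewise affine with boundedly many pieces, and $n_t\le(2(n-S-|t|)+1)_+$. The matrix of $O_{ss'}$ vanishes unless $|l|,|l'|\le S$, and in that case $n_t\lesssim\min(a,a')$.

Three kinds of terms contribute to a given entry: $O(1)$ cosine--cosine terms of size $O(1)$, then $O(n)$ cosine--$r$ terms of size $O(1/n)$, and $O(n^2)$ $r$--$r$ terms of size $O(n^{-2})$. This proves (1) and (2). Each term, multiplied by $n_t$, is piecewise polynomial in $l$, with bounded degree and boundedly many pieces. This proves (4).

For (3), use the Lipschitz property of $n_t$ and the bound $n_t\lesssim n$. Each non-exceptional difference in (R) gains a factor $1/n$. When $||l|-|l'||>2$, the exceptional case of (R) occurs in only $O(1)$ cosine--$r$ terms and $O(n)$ $r$--$r$ terms, whose total contribution is $O(1)$.

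\emph{Step 4: operator bounds.} For fixed $t$ we have $\sum_l1/b\le\sum_l1/a\lesssim\ell$. By (1), each block of $\cE_1$ has squared Hilbert--Schmidt norm $O(\sum1/(bb'))=O(\ell^2)$.

The multiplier of $\tau-1$ vanishes at the four vertices of $\Diamond$. So it is $O(|\gamma|b/n)$, and its differences are $O(|\gamma|/n)$. Let $\omega$ be this multiplier times $D^{-1/2}$. If $\partial$ denotes a difference in either variable, then
\begin{gather*}
|\omega|\lesssim|\gamma|n^{-1/2}a^{-1/2},\qquad|\partial\omega|\lesssim|\gamma|n^{-1/2}a^{-3/2},\\
|\partial D'^{-1/2}|\lesssim a'^{-3/2}b'^{-1/2}.
\end{gather*}
The blocks of $(\tau-1)\cE_1$ have matrix $\omega E^tD'^{-1/2}$. Since $|\theta_1|\lesssim|1-e^{i\theta_1}|$, the two norms in \eqref{local} are controlled by the differences of this matrix in $l$ and in $t$. After division by $|\gamma|n^{-1/2}$, the terms that occur are bounded as follows.
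\begin{itemize}
\item A difference of $\omega$ gives squared Hilbert--Schmidt norm $O(\sum a^{-2}/b')=O(\ell)$, by (1).
\item A $t$-difference of $E^t$ or of $D'^{-1/2}$ gives $O(\sum1/(aa'b'))=O(\ell)$, by (1) and (2).
\item The $l$-differences of $E^t$ with $||l|-|l'||\le2$ give a matrix with boundedly many bounded entries in each row and column, by (1).
\item The other $l$-differences of $E^t$ have sum of squares $O(a')$ in each column, by (3) and (4). They give squared Hilbert--Schmidt norm $O(\sum1/b')=O(\ell)$.
\end{itemize}
This proves \eqref{local}.
\end{proof}

\begin{proposition}[Size of $P$]\label{prop:size}
We have $\|p\|_1\prec n^{8/9}$ and $\int\log^-P\,d\sigma\lesssim\log\log n$.
\end{proposition}
\begin{proof}
Let $w:=(1-x_1^2)(1-x_2^2)$ and $h:=\Pi(w(\mu_0-\sigma))$. In one variable, multiplication by $1-x^2$ takes second differences of Fourier coefficients. By \eqref{mom}, the coefficients of $(1-x^2)(\lambda-d\theta/2\pi)$ are $O(1/n)$ for $|s|\le1$, $O(n^{-3})$ for $2\le|s|<n$, and $O(1)$ for $|s|=n$. It follows that $\|h\|_\infty+\|D^{1/2}h\|_2\lesssim1$. Hence $|\langle p,h\rangle|\prec1$, by \eqref{struct}.

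Since $\Psi=0$ on $\supp\lambda$, we have $\int wp\,d\mu_0\le\int P\,d\mu_0\prec1$. Also $w\Psi(\theta_i)$ is bounded. Therefore
\begin{equation}\label{wP}
\int wP\,d\sigma\prec1 .
\end{equation}

By \eqref{struct}, $\|p-p_*\|_2\prec n$. So the integral of $|p|$ over the $\varrho$-neighbourhood of the edges is $\prec n\sqrt\varrho+1$. Over the complement it is $\prec\varrho^{-4}$, by \eqref{wP}, \eqref{Psi} and $P\ge0$. Taking $\varrho=n^{-2/9}$ proves the first claim.

In the basis $T_j(x_1)T_k(x_2)$, the diagonal entry of $G(\mu)^{-1}$ belonging to $T_n(x_1)$ is at least $1/\int T_n^2d\mu\ge1$. So the coefficient of $e^{in\theta_1}$ in $P$, which does not depend on $\theta_2$, has modulus at least $\frac14$. Jensen's formula gives $\int\log P\,d\sigma\ge-\log4$. On the other hand, \eqref{wP} and the integrability of $\log w$ give $\int\log^+P\,d\sigma\lesssim\log\log n$.
\end{proof}

\section{Periodicity from lattice translations}\label{sec:trans}
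\subsection{Derivation of the test operator}
Let $\eps>0$ be a small absolute constant, and put $J:=\lfloor n^{\eps/10}\rfloor$ and $\delta:=n^{-4\eps}$. We call a quantity \emph{negligible} if it is $O(n^{-1/20+C\eps})$, with $C$ absolute. We take $\eps$ so small that the negligible quantities below are $O(n^{-\eps})$.

Let $\tau_\pm$ be the translation by $\frac{2\pi}n(1,\pm1)$. Its multiplier equals $1$ when $|s\pm t|=n$. Let $r,r'$ be independent and uniform in $\{-J,\dots,J\}$. Define
\[
\Delta_i:=\mathbb E\,T_i-1,\qquad i\in\{+,-,0,1,2\},
\]
where
\[
T_\pm:=\tau_\pm^r,\qquad T_0:=\tau_+^r\tau_-^{r'},\qquad T_1:=\tau_+^r\tau_-^{-r},\qquad T_2:=\tau_+^r\tau_-^{r}.
\]
From here on $T_i$ denotes these translations. For $i=1,2$, the translation $T_i$ is parallel to the edge $\theta_i=0$. The laws are symmetric, so
\begin{equation}\label{square}
\Delta_i=-\tfrac12\,\mathbb E\,(T_i-1)^*(T_i-1).
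\end{equation}

The key algebraic fact is that, for $i=0,1,2$, the operator
\[
\Delta_i':=\Delta_i-\Delta_+-\Delta_-
\]
is an average of products $(\tau_+^j-1)(\tau_-^k-1)$ with $|j|,|k|\le J$. Its multiplier therefore vanishes on all four sides of $\Diamond$, and is $O(J^2D/n^2)$ on $\Diamond$.

We first remove a few bad lines. Let $\omega$ be the multiplier of $\Delta_+$ or of some $\Delta_i'$. Then $\omega^2\lesssim J(n-|s+t|)/n$ on $\Diamond$. Put
\[
H(\alpha)^2:=\sum_{|k|\le n}(n+1-|k|)\Big|\sum_{s-t=k}\omega(s,t)\,\hat m(s,t)\,e^{is\alpha}\Big|^2 .
\]
By Cauchy--Schwarz, the function with coefficients $\omega\hat m$ is $O(\sqrt\ell\,H(\alpha))$ on the line $\theta_1+\theta_2=\alpha$. By Proposition \ref{prop:moments}, $\int H^2\prec J/n$. Now $H^2$ is a trigonometric polynomial of degree at most $n$. By the Marcinkiewicz inequality, the set $\{H>n^{-\eps}\}$ is covered by $O(n^{3\eps})$ arcs of length $1/n$.

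Take the union of these arcs for the four multipliers, their reflections, and the point $0$. Let $\rho:\T\to[0,1]$ be smooth and even, equal to $0$ within distance $2\delta$ of this set and to $1$ beyond distance $4\delta$, with $\rho^{(k)}=O(\delta^{-k})$. Let $\psi:\T\to[0,1]$ be even and $O(1/\delta)$-Lipschitz, equal to $1$ on $|\theta|\le\delta/2$ and to $0$ on $|\theta|\ge\delta$. Set
\begin{gather*}
\chi_\pm:=\rho(\theta_1\pm\theta_2)^2,\qquad\chi:=\min(\chi_+,\chi_-),\qquad w_\pm:=\chi_\pm-\chi,\\
w_1:=\chi\,\psi(\theta_1),\qquad w_2:=\chi\,\psi(\theta_2),\qquad w_0:=\chi-w_1-w_2 .
\end{gather*}
These five weights are non-negative, because $\chi=0$ on $[-\delta,\delta]^2$. They are $O(1/\delta)$-Lipschitz. On the edge $\theta_1=0$ we have $w_1=\rho(\theta_2)^2$ and the other four vanish. The symmetric statement holds on $\theta_2=0$. Our test operator is
\begin{equation}\label{R}
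\cR:=\sum_{i\in\{+,-,0,1,2\}}w_i\Delta_i=\chi_+\Delta_++\chi_-\Delta_-+\sum_{i=0}^2w_i\Delta_i' .
\end{equation}

Since $w_0,w_1,w_2\le\chi_+$, the choice of $\rho$ gives
\begin{equation}\label{sup}
\|\cR m\|_\infty\prec n^{-\eps}.
\end{equation}
For the term $\chi_-\Delta_-m$ we have used the symmetry $\theta_2\mapsto-\theta_2$.

We will repeatedly use an elementary commutator estimate. If $T$ is the convolution with a measure $k$, and $w$ is Lipschitz, then on every $L^q$
\begin{equation}\label{comm}
\|[T,w]\|\le\operatorname{Lip}(w)\int|y|\,d|k|(y).
\end{equation}
In particular, commuting a weight with a translation $T_i$ costs $O(n^{-1+C\eps})$.

\subsection{Analysis of the test operator}
The first result says that $\cR$ almost preserves the degree.

\begin{proposition}\label{prop:degree}
If $\nu$ is a regular signed measure and $u$ has spectrum in $\Diamond$, then
\[
\Big|\int\cR u\,d\nu-\langle u,\cR\Pi\nu\rangle\Big|\lesssim n^{-1+C\eps}\|u\|_1 .
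\]
\end{proposition}
\begin{proof}
Convolve $\nu$ with a smooth, rapidly decaying kernel of width $1/n$ whose multiplier is $1$ on $\Diamond$. The result $g$ is a bounded function, and $\Pi g=\Pi\nu$. The smoothing fixes each $\Delta_iu$. By the argument giving \eqref{comm}, together with \eqref{MZ}, replacing $\nu$ by $g$ has an acceptable cost. By \eqref{comm}, so does replacing $\langle\cR u,g\rangle$ by $\langle u,\cR g\rangle=\langle u,\Pi\cR g\rangle$.

It remains to show that $\|[\Pi,\cR]g\|_\infty\lesssim n^{-1+C\eps}$. The Dirichlet kernel is $\sin ny\,\cot(y/2)+\cos ny$, and a shift by $2\pi j/n$ affects only the cotangent. Hence, for $|j|\le J$, the kernel of $\Pi_\pm(\tau_\pm^j-1)$ has mass $O(\ell)$ and first absolute moment $\prec J^2/n$. The kernel of $\Pi\Delta_i'$ therefore also has first absolute moment $\prec J^2/n$.

Use the second expression in \eqref{R} and the identity
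\[
[\Pi,w\Delta]=[\Pi\Delta,w]-\Pi[\Delta,w].
\]
The terms $w_i\Delta_i'$ are then bounded by \eqref{comm}. The function $\chi_\pm$ is constant along the direction $(1,\mp1)$, so it commutes with $\Pi_\mp$. Thus
\[
[\Pi\Delta_\pm,\chi_\pm]=\Pi_\mp[\Pi_\pm\Delta_\pm,\chi_\pm],
\]
and \eqref{comm} applies again.
\end{proof}

The second result is an inequality of G\r{a}rding type.

\begin{proposition}\label{prop:sign}
The quantity $\langle p,\cR m\rangle$ is bounded above by $C\ell^Cn^{-\eps}$.
\end{proposition}
\begin{proof}
By \eqref{sup}, $|\langle p_*,\cR m\rangle|\prec n^{-\eps}$. By \eqref{struct}, it suffices to bound
\[
\langle(I+\cE_1+\cE_2)f,\ D^{1/2}\cR m\rangle
\]
from above by a negligible quantity. We write $\approx$ for equality up to a negligible error.

\emph{Step 1: $D^{1/2}\cR m\approx\cR f$ in $L^2$.} The multiplier $d_\pm$ is a convolution along $(1,\pm1)$ with a kernel that is $O(|y|^{-3/2})$. By \eqref{comm},
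\[
\|[d_\pm,w]\|\lesssim\operatorname{Lip}(w),\qquad\|[D^{1/2},w]\|\lesssim\sqrt n\,\operatorname{Lip}(w).
\]
Since $\|\Delta_i'm\|_2\prec J^2/n$, this settles the terms $w_i\Delta_i'$. For $\chi_\pm\Delta_\pm$, note that $d_\mp$ commutes with $\chi_\pm$ and that $\|d_\mp\Delta_\pm m\|_2\prec Jn^{-1/2}$.

\emph{Step 2: the main term.} By \eqref{square} and \eqref{comm},
\begin{equation}\label{main}
\langle f,\cR f\rangle\approx-\frac12\sum_i\mathbb E\int w_i\,|(T_i-1)f|^2d\sigma .
\end{equation}

\emph{Step 3: the edge terms.} First,
\[
\langle\cE_1f,\cR f\rangle\approx\sum_i\langle w_i\Delta_i\cE_1f,f\rangle .
\]
By the first bound in \eqref{local}, we may replace each $w_i$ by its value at $\theta_1=0$. Only $w_1=\rho^2$ survives, where now $\rho=\rho(\theta_2)$.

Expand $\rho$ in a Fourier series, noting that $\sum|k||\hat\rho(k)|\lesssim n^{C\eps}$. The second bound in \eqref{local} then lets us commute $\rho$ with $(T_1-1)\cE_1$. Since $T_1$ commutes with $\cE_1$, \eqref{square} yields
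\[
\langle\cE_1f,\cR f\rangle\approx-\tfrac12\,\mathbb E\,\langle\cE_1g,g\rangle,\qquad g:=(T_1-1)\rho f .
\]

Let $I_1$ be the indicator of the strip $|\theta_1|\le n^{-1/4}$. It commutes with $T_1$. By \eqref{local},
\[
\|(1-I_1)\cE_1(T_1-1)\|\prec Jn^{-1/4},
\]
so $\langle\cE_1g,g\rangle\approx\langle\cE_1I_1g,I_1g\rangle$. On this strip $\rho^2\approx w_1$. Since $\cE_1\ge-I$, we conclude that, up to a negligible error,
\[
\langle\cE_1f,\cR f\rangle\le\tfrac12\,\mathbb E\,\|I_1g\|_2^2\le\tfrac12\,\mathbb E\int w_1|(T_1-1)f|^2d\sigma .
\]
The right side is cancelled by the term $i=1$ of \eqref{main}. In the same way, the contribution of $\cE_2$ is cancelled by the term $i=2$. The remaining terms of \eqref{main} are non-positive.
\end{proof}

We can now show that the translates of $P$ almost vanish on the support.

\begin{proposition}[Approximate periodicity]\label{prop:periodic}
We have
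\[
\sum_{|j|,|k|\le J}\int w_0\,\tau_+^j\tau_-^kP\,d\mu\prec J^2n^{-\eps}.
\]
Moreover $w_0=1$ outside a union of $O(n^{3\eps})$ strips of width $O(\delta)$.
\end{proposition}
\begin{proof}
The second claim is clear from the construction. For the first, we estimate $\int\cR p\,d\mu$ from both sides.

\emph{Upper bound.} For $j=1,2$ we have $\Delta_j\eta(\theta_j)=0$. For $i\ne j$ we have
\[
w_i\lesssim|\theta_j|/\delta,\qquad|\Delta_i\eta(\theta_j)|\lesssim J/(n|\theta_j|).
\]
Also $|\eta(\theta_1)\eta(\theta_2)|\lesssim(1+n|\theta|)^{-1}$, and every weight is $O(|\theta|/\delta)$. By \eqref{m0}, it follows that $\|\cR m_0\|_\infty\lesssim n^{-1+C\eps}$. By \eqref{comm} and Proposition \ref{prop:size}, $\langle\cR p,m_0\rangle$ is negligible.

Now apply Proposition \ref{prop:degree} with $u=p$ and $\nu=\mu-m_0\sigma$, for which $\Pi\nu=m$. Propositions \ref{prop:size} and \ref{prop:sign} give
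\begin{equation}\label{upper}
\int\cR p\,d\mu\le C\ell^Cn^{-\eps}.
\end{equation}

\emph{Lower bound.} Let $\delta_0:=n^{-19/20}$. Let $U_i$ be the set where $|\theta_j|\ge\delta_0$ for every $j\in\{1,2\}$ different from $i$. Outside $U_i$ we have $w_i\lesssim\delta_0/\delta$. By \eqref{MZ},
\[
\int_{U_i^c}w_i|\Delta_ip|\,d\mu\prec\delta^{-1}\delta_0\,n^{8/9},
\]
which is negligible.

On $U_i$ write
\[
\Delta_ip=\Delta_iP-\Delta_i\Psi(\theta_1)-\Delta_i\Psi(\theta_2).
\]
We have $\Delta_j\Psi(\theta_j)=0$. By \eqref{Psi}, for $|\theta|\ge\delta_0/2$ the function $\Psi$ is a combination of $1$, $\cos M\theta$ and $\sin M\theta$. Its coefficients are $O(\theta^{-2})$, with derivatives $O(|\theta|^{-3})$. Our translations change $M\theta$ by $O(J/n)$ modulo $2\pi$. So for $j\ne i$,
\[
w_i\,|\Delta_i\Psi(\theta_j)|\lesssim\frac{J}{\delta\,n\,\theta_j^2}\qquad\text{on }U_i .
\]
Since $\mu$ is regular, the integral of this bound over $U_i$ is $O(J/(\delta n\delta_0))$, which is negligible.

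Thus $\int\cR p\,d\mu$ differs from $\sum_i\int_{U_i}w_i\Delta_iP\,d\mu$ by a negligible quantity. By \eqref{KW}, on $\supp\mu$ we have $\Delta_iP=\mathbb E\,T_iP\ge0$. Keep only the term $i=0$, note that $\supp w_0\subset U_0$, and use \eqref{upper}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
Now let $\mu$ be any optimal design and let $\bar\mu$ be its symmetrization. Then $\mu\le4\bar\mu$, and the previous sections apply to $\bar\mu$. Take $c:=\eps/12$ and $L:=n^{c/2}$. For a function $u$ of $\theta$, write $u_z(y):=u(2z+2\pi y/n)$. Its frequencies are rescaled accordingly, so that $P_z$ has spectrum in $\{|k|_1\le1\}$.

\begin{proof}[Proof of Theorem \ref{thm:order}]
We first put into $\Omega_n$ all $z$ for which $2z$ is within distance $\delta$ of one of the strips in Proposition \ref{prop:periodic}. These strips include the edges. The discarded set has measure $O(n^{-\eps})$.

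\emph{Step 1: construction of $Q_z$.} Define
\[
\tilde Q_z(y):=2\sum_{\gamma\in\Gamma}(W_LP_z)(y+\gamma).
\]
This function is non-negative and $\Gamma$-periodic. The dual lattice of $\Gamma$ is $\{k:k_1\pm k_2\in\Z\}$, and it meets $\{|k|_1\le1+1/L\}$ exactly in $\mathcal K$. So $\tilde Q_z$ has frequencies in $\mathcal K$. Its mean is $q(z):=\int W_LP_z$.

By Jensen's inequality, $\log q(z)\ge-\int W_L\log^-P_z$. By Proposition \ref{prop:size} and Markov's inequality, $q(z)\ge n^{-\eps/4}$ outside a set of measure $O(\log\log n/\log n)$. We add this set to $\Omega_n$ and put $Q_z:=\tilde Q_z/q(z)\in\mathcal Q$.

\emph{Step 2: proof of i).} We have $0\le P\le N$, and $J/n^c$ is of the order of a positive power of $n$. So the rapid decay of $W$ gives, for $|y|\le n^c$,
\[
\tilde Q_z(y)\lesssim\sum_{|j|,|k|\le J}(\tau_+^j\tau_-^kP)_z(y)+n^{-10}.
\]
Integrate against $\bar\mu_z$ over $|y|\le n^c$, and then over $z\notin\Omega_n$. By Fubini's Theorem and Proposition \ref{prop:periodic}, the result is
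\[
\prec n^{2c}J^2n^{-\eps}\le n^{-19\eps/30}.
\]
After adding to $\Omega_n$ a set of measure $O(n^{-\eps/10})$, we have $\int_{|y|\le n^c}\tilde Q_z\,d\bar\mu_z\le n^{-\eps/2}$. Hence
\[
\int_{|y|\le n^c}Q_z\,d\mu_z\le4n^{-\eps/4}\le n^{-c}.
\]

\emph{Step 3: the inner frequencies.} Let $m^\flat$ be the part of $m$ with $|s|+|t|\le(1-1/L)n$. There $D\gtrsim(n/L)^2$, so $\|m^\flat\|_2\prec L/n$. After adding to $\Omega_n$ a set of measure $\prec n^{3c-1}$, we have $\int_{|y|\le n^c}|m_z^\flat|^2dy\le1/n$.

Let $u$ be either $W_L$, or a fixed Schwartz function whose spectrum is a compact subset of $\{|k|_1<1\}$. Transfer $u$ to the variable $\vartheta$, and sum over all reflections in the sides of $[0,\pi]^2$. The result is a polynomial of degree at most $2n$ in $x$, so it has the same integral against $\mu$ and $\bar\mu$. The reflected terms contribute $O(n^{-10})$, because $z$ is far from the edges. By \eqref{m0},
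\begin{equation}\label{gap}
\int u\,d\mu_z=\int u\,(m_0+m^\flat)_z\,dy+o(1)=\int u\,dy+o(1),
\end{equation}
uniformly in $z\notin\Omega_n$. In particular $A_z(0)=1+o(1)$.

\emph{Step 4: proof of ii).} In the variables
\[
\alpha=\pi(y_1+y_2),\qquad\beta=\pi(y_1-y_2),
\]
each $Q\in\mathcal Q$ is a non-negative trigonometric polynomial of degree at most one in each variable. Hence $Q\le4$, and $\sum_{k\ne0}|\hat Q(k)|^2\le3$.

By i), the regularity of $\mu$ and the decay of $W$, we have $\int W_LQ_z\,d\mu_z=o(1)$. Therefore
\[
\sum_{k\in\mathcal K\setminus\{0\}}\hat Q_z(k)\,\overline{A_z(k)}=-1+o(1),
\]
and ii) follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
By regularity, the measures $\mu^n_{z_n}$ give uniformly bounded mass to unit squares, so they are vaguely precompact. The set $\mathcal Q$ is compact. By Theorem \ref{thm:order} i), every limit $\nu$ is carried by the zero set of some $Q\in\mathcal Q$. By \eqref{gap},
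\begin{equation}\label{stealthy}
\hat\nu=\delta_0\qquad\text{on }\{|k|_1<1\}.
\end{equation}

\emph{Step 1: the zero set.} The variables $(\alpha,\beta)$, taken modulo $2\pi$, parametrize $\R^2/\Gamma$. Write
\[
Q=q(\alpha)+2\operatorname{Re}\big(g(\alpha)e^{i\beta}\big),
\]
where $q$ and $g$ have degree at most one and $q\ge2|g|$.

If $q(\alpha_0)=0$, then $Q$ is $1-\cos(\alpha-\alpha_0)$ times a non-negative function of $\beta$ of degree at most one. Its zero set is one or two circles, so b) holds.

Otherwise $Q$ has exactly one zero above each zero of $q^2-4|g|^2$, and no others. This last function is non-negative and has degree at most two. If it vanishes identically, the zero set of $Q$ is an analytic graph, and b) holds. If it does not, $Q$ has at most two zeros modulo $\Gamma$.

In the case of two zeros, both their coordinates are different. Indeed, a non-negative trigonometric polynomial of degree one with two distinct zeros vanishes identically.

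\emph{Step 2: the weights.} In the remaining case we can write
\[
\nu=\sum_{j=1}^2\sum_{\gamma\in\Gamma}c_j(\gamma)\,\delta_{b_j+\gamma},
\]
where the $c_j$ are bounded and $b_1,b_2$ differ in both coordinates $\alpha,\beta$. If $Q$ has only one zero, take $c_2=0$ and choose $b_2$ accordingly. Then
\[
\hat\nu=\sum_je^{-2\pi ik\cdot b_j}\,\hat c_j(k).
\]
In the coordinates $k_1\pm k_2$, the distributions $\hat c_j$ are $\Z^2$-periodic, and the set in \eqref{stealthy} is $(-1,1)^2$.

Every point outside $\Z^2$ has two translates in $(-1,1)^2\setminus\{0\}$ which differ by a coordinate unit vector. Near these translates, \eqref{stealthy} gives two linear equations for $\hat c_1,\hat c_2$. They are independent, because $b_1$ and $b_2$ differ in both coordinates. So each $\hat c_j$ is supported on $\Z^2$.

A bounded sequence with this property is constant. Since $\Gamma$ has covolume $2$, \eqref{stealthy} gives $c_1+c_2=2$. This is a).
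\end{proof}

\begin{remark}
Measures satisfying \eqref{stealthy} are called \emph{stealthy} in statistical physics, see \cite{GL}. That property alone implies no periodicity, since Lebesgue measure has it. The periodicity comes from Proposition \ref{prop:periodic}.
\end{remark}

\begin{remark}
The following three configurations all satisfy \eqref{stealthy} and are compatible with our theorems.
\begin{itemize}
\item The square lattice $\Z^2$, with $Q=1-\frac12\cos2\pi y_1-\frac12\cos2\pi y_2$. It is the local limit of a Chebyshev--Lobatto grid with $(n+1)^2$ points.
\item The lattice $\Gamma$, with $Q=1-\cos\pi y_1\cos\pi y_2$. It is the local limit of the Padua points.
\item Equidistant parallel lines, with $Q=1-\cos2\pi y_1$.
\end{itemize}
The support sizes $9,16,25$ in degrees $2,3,4$ point to the first one. It remains open whether the others can occur as local limits of optimal designs.
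\end{remark}

\end{document}
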